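# A Sharp Dimension Threshold for the Failure of Gaussian Rates under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf x_i=\boldsymbol\theta+\boldsymbol\varepsilon_i$, $i=1,\dots,n$, where $\boldsymbol\theta\in\mathbb R^d$, $d=n^\alpha$, and the noise vectors are i.i.d. and centered, with identity covariance and unknown law. Many Gaussian risk bounds have been recovered in this setting. We prove that no general principle of this kind holds when $\alpha>1$. For every $\eta<(\sqrt\alpha-1)^2$ there are bounded analytic functions $f$ such that $f(\boldsymbol\theta)$ can be estimated consistently under Gaussian noise of variance $n^\eta$, while under unknown noise of variance one no estimator is asymptotically better than a constant. Polynomial gaps also occur for estimating $\boldsymbol\theta$ in a norm and under a convex constraint. The threshold $\alpha=1$ is sharp. Moment conditions do not remove the obstruction: for $\alpha>3+2\sqrt2$ it persists when any $n^\delta$ noise coordinates are exactly independent and standard normal, for some $\delta>0$. In contrast, additive estimators have distribution-free counterparts for every $\alpha$. The lower bounds come from Reed–Muller codes observed on random algebraic sets.

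## 1. Introduction

Suppose that we observe

$$\mathbf x_i=\boldsymbol\theta+\boldsymbol\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\boldsymbol\theta\in\mathbb R^d$ is unknown and the $\boldsymbol\varepsilon_i$ are i.i.d. with a centered law $\nu$ whose covariance is at most $\mathbf I_d$. The target is $f(\boldsymbol\theta)$ for a given function $f$, and the dimension grows as $d=\lfloor n^\alpha\rfloor$. We ask how much is lost when $\nu$ is unknown rather than standard Gaussian.

For Gaussian noise, Koltchinskii and Zhilova (2021) obtained optimal rates for smooth $f$ by iterating the bootstrap. Zhou and Li (2021) showed that much less smoothness is needed when $f$ is additive. Their estimator resamples the noise, and they close by asking for guarantees when its variance is unknown. The broader question is how much of the Gaussian theory survives when the whole law is unknown. Zhou, Li and Zhang (2021), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) recovered Gaussian rates for large classes of functions under moment conditions. The first of these papers calls the phenomenon universality.

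The estimation of $\boldsymbol\theta$ itself has a similar history. Lugosi and Mendelson (2019a) attained the Gaussian rate in Euclidean norm using only a covariance bound. Peng, Prasadan and Neykov (2026) did so under star-shaped constraints, provided that $n$ exceeds the local entropy of the constraint set. For a general norm, the bounds of Lugosi and Mendelson (2019b) and Depersin and Lecué (2022) contain a Rademacher average, which can be much larger than the Gaussian benchmark. Bartl and Mendelson (2025) obtained uniform mean estimates of Gaussian size by chaining, and Aden-Ali et al. (2026) study the $\ell_p$ norms.

These results suggest that whatever can be estimated under Gaussian noise can be estimated about as well under a covariance bound. The familiar exceptions need extremely large dimension. In the supremum norm, for example, coordinatewise median-of-means attains the Gaussian rate as soon as $n\gtrsim\log d$. We are not aware of an earlier polynomial gap in model (1.1) with $d$ polynomial in $n$. We show that such gaps appear for every $\alpha>1$, immediately beyond the range $\alpha\in(0,1)$ studied by Zhou and Li (2021).

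**Contributions and paper organization.** Section 3 contains the main result. It gives polynomial gaps for a smooth function, for a norm and for a convex constraint. The gaps hold for all estimators, regardless of computational cost, and for larger $\alpha$ they persist when the noise shares polynomially many moments with the Gaussian law. Section 4 describes the construction. Section 5 gives complementary upper bounds, which show that the threshold is sharp and that additive estimators escape the obstruction. Section 6 lists what remains open. All proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Notations

The Euclidean norm is $\|\cdot\|$, the Hilbert–Schmidt norm of a tensor is $\|\cdot\|_{\rm HS}$, and $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_d)$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Logarithms are natural. The letters $c,C$ denote positive absolute constants.

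### 2.2. Noise Classes and Minimax Risks

**Definition 1.** Let $p\ge2$ be an integer.

- $\mathcal P$ is the class of centered laws on $\mathbb R^d$ with covariance at most $\mathbf I_d$.
- $\mathcal P_1(p)$ is the class of centered laws with unit variances under which any $p$ coordinates are independent.
- $\mathcal P_2(p)$ is the class of laws under which any $p$ coordinates are independent and standard normal.

Thus $\mathcal P_2(p)\subset\mathcal P_1(p)\subset\mathcal P$. A law in $\mathcal P_2(p)$ has the same mixed moments as $\mathcal N(\mathbf 0,\mathbf I_d)$ up to order $p$.

For a function $f$ from $\Theta\subset\mathbb R^d$ to a Euclidean space and a noise class $\mathcal Q$, put

$$R_n(f,\mathcal Q)=\inf_{\widehat T}\sup_{\boldsymbol\theta\in\Theta,\ \nu\in\mathcal Q}\mathbb E\|\widehat T(\mathbf x_1,\dots,\mathbf x_n)-f(\boldsymbol\theta)\|^2,$$

$$G_\tau(f)=\inf_g\sup_{\boldsymbol\theta\in\Theta}\mathbb E\|g(\boldsymbol\theta+\tau\mathbf z)-f(\boldsymbol\theta)\|^2.$$

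By sufficiency, $G_\tau(f)$ is the minimax risk in (1.1) for Gaussian noise of variance $n\tau^2$. It is nondecreasing in $\tau$, and $R_n(f,\mathcal Q)\ge G_{1/\sqrt n}(f)$ for all three classes.

## 3. Minimax Lower Bounds

The main theorem says that $n$ observations with unknown noise can be less useful than a Gaussian observation at a noise level $\tau_*$ far above $n^{-1/2}$.

**Theorem 3.1.** *Let $k\in\{1,2\}$, and let $1\le b<m$, $p\ge2$, $n\ge1$ and $d\ge3$ be integers with*

$$16(8mp)^m\,n^{m/b}\log d\le d.\tag{3.1}$$

*Define*

$$\tau_*^2=\frac{d^{\,1-kb/m}}{32(4mp)^m\,n^{m/b}\log d}.\tag{3.2}$$

*(a) There is a real analytic $f:\mathbb R^d\to[-1,1]$, with $\|D^jf(\boldsymbol\theta)\|_{\rm HS}\le\sqrt{j!}\,\tau_*^{-j}$ for all $j\ge1$ and all $\boldsymbol\theta$, such that*

$$G_\tau(f)\le\tau^2/\tau_*^2\quad\text{for all }\tau>0,\qquad R_n(f,\mathcal P_k(p))\ge1-12d^{-1/m}.$$

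*(b) There is a norm $\|\cdot\|_\circ$ on $\mathbb R^d$ such that every estimator satisfies*

$$\sup_{\boldsymbol\theta\in\mathbb R^d,\ \nu\in\mathcal P_k(p)}\mathbb P\Big\{\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_\circ\ge\tfrac15\tau_*\,\mathbb E\|\mathbf z\|_\circ\Big\}\ge1-2d^{-1/m}.$$

*(c) There is a symmetric polytope $K\ne\{\mathbf 0\}$ in $\mathbb R^d$ whose identity map satisfies*

$$R_n(\mathrm{id}_K,\mathcal P_k(p))\ge\frac{\tau_*}{6\tau}\,G_\tau(\mathrm{id}_K)\quad\text{for all }\tau>0.$$

The proof is in Appendix A.3. Optimizing over $b/m$ gives the exponents

$$\eta_1(\alpha)=(\sqrt\alpha-1)^2,\qquad\eta_2(\alpha)=\alpha+1-2\sqrt{2\alpha}.$$

**Corollary 3.1.** *Let $d=\lfloor n^\alpha\rfloor$. Suppose that $k=1$ and $\alpha>1$, or that $k=2$ and $\alpha>3+2\sqrt2$. For each $0<\eta<\eta_k(\alpha)$ there is $\delta>0$ such that the following hold for all large $n$, with $\mathcal Q=\mathcal P_k(\lceil n^\delta\rceil)$.*

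*(a) Some analytic $f:\mathbb R^d\to[-1,1]$ has minimax risk at most $n^{-\delta}$ under Gaussian noise of variance $n^\eta$, but $R_n(f,\mathcal Q)\ge1-n^{-\delta}$.*

*(b) In some norm, every estimator has error at least $n^{\eta/2}\,\mathbb E\|\mathbf z\|_\circ/\sqrt n$ with probability at least $1-n^{-\delta}$, for some $\boldsymbol\theta$ and some $\nu\in\mathcal Q$.*

*(c) On some symmetric polytope, the minimax risk for estimating $\boldsymbol\theta$ over $\mathcal Q$ is at least $n^{\eta/2}$ times the minimax risk under standard Gaussian noise.*

The next corollary compares many observations with unknown noise to a single Gaussian one. Both corollaries are proved in Appendix A.4.

**Corollary 3.2.** *Let $d\to\infty$. There are functions $f_d:\mathbb R^d\to[-1,1]$ with $G_1(f_d)\to0$ and $R_n(f_d,\mathcal Q)\to1$ in each of the following cases:*

- *$\mathcal Q=\mathcal P_1(2)$ and $n=o(d^{1/4}/\log^{1/2}d)$;*
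- *$\mathcal Q=\mathcal P_2(p)$ and $np=o(d^{1/8}/\log^{1/4}d)$.*

**Remark 1.** The estimator $\widehat T=0$ has risk at most one in part (a), so the data are asymptotically useless. In part (b), $\mathbb E\|\mathbf z\|_\circ/\sqrt n$ is the expected error of the sample mean under Gaussian noise. Hence the Rademacher average in the known bounds for general norms cannot be replaced by its Gaussian counterpart, even at constant confidence and with known covariance. Part (c) shows that the sample size condition of Peng, Prasadan and Neykov (2026) cannot be dropped, even for polytopes in dimension $n^{1+\epsilon}$.

**Remark 2.** When $k=2$, every one-dimensional projection of the noise has exactly Gaussian moments up to order $n^\delta$. Therefore no moment condition of fixed or polylogarithmic order restores the Gaussian rates in all polynomial dimensions.

**Remark 3.** Since $\eta_k(\alpha)/\alpha\to1$, the variance inflation $n^\eta$ is $d^{1-o(1)}$ as $\alpha\to\infty$, for both values of $k$. By Theorem 5.1 below, it can never exceed the order $1+d/n$.

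## 4. Polynomial Codes and Random Algebraic Sets

We take $\boldsymbol\theta$ to be a small multiple of a binary codeword. Each observation depends on the codeword only through its restriction to a random set $W$ of coordinates. If membership in $W$ is $p$-wise independent, then so are the noise coordinates.

The difficulty is to keep the codeword ambiguous after $n$ such restrictions, although they contain far more coordinates than the dimension of the code. The simplest case shows how. Let the codewords be polynomials of degree at most $D$ over a finite field, and let $W$ be the zero set of a random polynomial of degree $p$. The product of $n$ such polynomials vanishes on $W_1\cup\dots\cup W_n$, and it is a nonzero codeword whenever $np\le D$. Adding it to the true codeword leaves all $n$ restrictions unchanged. Zero sets of higher codimension extend this argument to every $\alpha>1$.

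**Lemma 1.** *Assume (3.1). Let $q$ be the largest power of two with $q^m\le d$, and put $d_0=q^m$ and $\rho=q^{-b}$. Then $q\ge16$. Moreover, there are a finite vector space $V$ over $\mathbb F_q$, vectors $\mathbf c_U\in\{-1,1\}^{d_0}$ indexed by $U\in V$, and a random set $W\subset\{1,\dots,d_0\}$ with these properties.*

1. *$\log|V|\le(2mp)^mn^{m/b}\log d$, and $\mathbf c_U,\mathbf c_{U'}$ differ in at least $d_0/8$ coordinates whenever $U\ne U'$.*
2. *The events $\{j\in W\}$ have probability $\rho$, and any $p$ of them are independent.*
3. *For any $n$ realizations $W_1,\dots,W_n$, there is a nonzero subspace $H\subset V$ such that $\mathbf c_{U+U'}$ and $\mathbf c_U$ agree on $W_1\cup\dots\cup W_n$ for all $U\in V$ and $U'\in H$.*

The second lemma converts a restriction into an observation of the form (1.1).

**Lemma 2.** *Let $0<\rho<1$ and $k\in\{1,2\}$. There are $\mu\ge\rho^{k/2}$ and laws $Q_{-1},Q_0,Q_1$ on $\mathbb R$ such that, for $s=\pm1$, the mixture $(1-\rho)Q_0+\rho Q_s$ has mean $s\mu$ and variance one. When $k=2$, this mixture is $\mathcal N(s\mu,1)$.*

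The proofs are in Appendices A.1 and A.2.

**Remark 4.** The algebraic ingredients are classical. They are limited independence from random polynomials (Joffe, 1974), hiding a value in a random polynomial (Shamir, 1979), finding a vanishing polynomial by counting dimensions (as in Dvir, 2009), and taking random binary images of a code (Thommesen, 1983). Holmgren and Wein (2021) used polynomial codes for counterexamples to a computational conjecture in statistics.

**Remark 5.** The least favorable noise law depends on the codeword, so it matters that $\nu$ is unknown. When $k=1$, each of the first $d_0$ noise coordinates equals a constant with probability $1-\rho$. If the law were known and $n\gg\log d$, coordinatewise medians would recover those coordinates of $\boldsymbol\theta$ exactly with high probability. In this case the loss is entirely a cost of adaptation.

## 5. Upper Bounds and Additive Structure

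The following bounds locate the threshold.

**Theorem 5.1.** *There are absolute constants $c,C$ for which the following hold.*

*(a) Suppose that $\|f\|\le B$ on $\Theta$ and $1\le t\le cn$. With $\tau=n^{-1/2}+C\sqrt{d+t}/n$,*

$$R_n(f,\mathcal P)\le G_\tau(f)+8B^2e^{-t}.$$

*(b) Suppose that $f$ is real valued with $|f|\le B$, and that $t\ge1$ and $t+\log d\le cn$. Put $\tau=n^{-1/2}+C\sqrt{t+\log d}/n$. For every additive $g(\mathbf y)=\sum_jg_j(y_j)$ with bounded measurable components, there is an estimator $\widehat T$ such that, for all $\boldsymbol\theta\in\Theta$ and $\nu\in\mathcal P$,*

$$\mathbb E\big(\widehat T-f(\boldsymbol\theta)\big)^2\le\mathbb E\big(g(\boldsymbol\theta+\tau\mathbf z)-f(\boldsymbol\theta)\big)^2+8B^2e^{-t}.$$

*(c) For $n\ge C$ and every norm $\|\cdot\|_\circ$, there is an estimator such that, for all $\boldsymbol\theta$ and $\nu\in\mathcal P$, with probability at least $0.9$,*

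$$\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_\circ\le C\big(n^{-1/2}+\sqrt d/n\big)\,\mathbb E\|\mathbf z\|_\circ.$$

The proof is in Appendices A.5 and A.6. Parts (a) and (b) combine three known devices: the Poisson product estimator (Wagner, 1987), the Fock space isometry for Poisson samples (see Last and Penrose, 2011), and expansion around an independent pilot, as in Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). Part (c) follows the chaining idea of Bartl and Mendelson (2025).

For $d=\lfloor n^\alpha\rfloor$, call $\eta>0$ *attained* if there are functions $f_n:\mathbb R^d\to[-1,1]$ whose minimax risk under Gaussian noise of variance $n^\eta$ tends to zero, while $R_n(f_n,\mathcal P)\to1$. Let $\eta^*(\alpha)$ be the supremum of the attained values, with $\sup\emptyset=0$.

**Corollary 5.1.** *If $\alpha\le1$, then $\eta^*(\alpha)=0$. If $\alpha>1$, then*

$$(\sqrt\alpha-1)^2\le\eta^*(\alpha)\le\alpha-1.$$

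The lower bound is Corollary 3.1(a). For the upper bounds, take $t=cn$ in Theorem 5.1(a), so that $n\tau^2\lesssim1+d/n$, and use the monotonicity of $G_\tau$.

**Remark 6.** Let $f=\sum_jf_j$ belong to the Hölder class of Zhou and Li (2021) on $\mathbb R^d$, with noninteger smoothness $\beta>1$. At noise level $\tau$ their estimator is additive, with bounded Lipschitz components, so its variance is $O(d\tau^2)$. Their Theorem 3.1, applied to each component, bounds its bias by $O(d\tau^\beta)$. Theorem 5.1(b) with $t=\sqrt n$ therefore gives

$$R_n(f,\mathcal P)=O\big(d/n+d^2/n^\beta\big)$$

for every fixed $\alpha>0$, under arbitrary dependence between the noise coordinates. This is a second benefit of additive structure, besides the weaker smoothness requirement.

## 6. Conclusion and Discussion

In dimension $d=n^\alpha$, an unknown noise law with bounded covariance can cost a polynomial factor exactly when $\alpha>1$. For larger $\alpha$, the cost persists even when polynomially many moments are exactly Gaussian. Gaussian rates under unknown noise in this range must therefore rely on structure in the function, such as additivity, or on assumptions that go beyond low order marginals.

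Several questions remain open. Corollary 5.1 does not determine $\eta^*(\alpha)$ for $\alpha>1$. For noise with Gaussian marginals we only locate the threshold between $1$ and $3+2\sqrt2$. We do not know whether polynomial gaps occur for known or centrally symmetric noise laws. Finally, our functions and norms are built for the purpose, and it would be interesting to find the same gap in a commonly used problem.

## A. Proofs

### A.1. Proof of Lemma 1

Put $D=\lceil mp\,n^{1/b}\rceil$. Since $mp\ge4$, we have $5\le D+1\le2mp\,n^{1/b}$. By (3.1) and $d<2^md_0$,

$$(D+1)^m\log d\le(2mp)^mn^{m/b}\log d\le\frac{4^{-m}d}{16}\le\frac{2^{-m}d_0}{16}.\tag{A.1}$$

As $\log d\ge1$, this gives $D+1\le q/2$. In particular $q\ge16$.

Let $V$ be the space of polynomials in $m$ variables over $\mathbb F_q$ of total degree at most $D$. Its dimension is $\binom{D+m}m\le(D+1)^m$. So (A.1) gives both the stated bound on $\log|V|$ and $\log|V|\le d_0/16$. We identify the $d_0$ coordinates with the points $u\in\mathbb F_q^m$.

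*The code.* For each $u$, choose an $\mathbb F_2$-linear map $\ell_u:\mathbb F_q\to\mathbb F_2$, and set

$$\mathbf c_U(u)=(-1)^{\ell_u(U(u))}.$$

Choose these maps independently and uniformly at random. By the Schwartz–Zippel lemma, a nonzero $U\in V$ vanishes on at most a fraction $D/q\le1/2$ of the points. At the remaining points the bits $\ell_u(U(u))$ are independent and fair. By Hoeffding's inequality, fewer than $d_0/8$ of them equal one with probability at most $e^{-d_0/16}$.

There are fewer than $e^{d_0/16}$ nonzero polynomials, so some choice of the maps works for all of them. Fix such a choice. Applying this to $U-U'$ proves property 1.

*The random set.* Let $S_1,\dots,S_b$ be independent uniformly random polynomials in $m$ variables of total degree at most $p-1$. Define

$$W=\{u\in\mathbb F_q^m:\ u_l^{\,p}=S_l(u)\text{ for }l=1,\dots,b\}.$$

Consider at most $p$ distinct points. For each of them, some product of at most $p-1$ affine functions vanishes at the other points but not at that one. Evaluation at these points is therefore surjective on the polynomials of degree at most $p-1$. Hence the values of $S_1,\dots,S_b$ at these points are independent and uniform on $\mathbb F_q$. This proves property 2.

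*The common kernel.* Fix a realization of $W$. Replacing a factor $u_l^{\,p}$ of a monomial by $S_l$, where $l\le b$, lowers the total degree and does not change the values on $W$. By induction on the degree, each $U\in V$ agrees on $W$ with a polynomial of total degree at most $D$ whose degree in each of $u_1,\dots,u_b$ is less than $p$. Thus restriction to $W$ is a linear map on $V$ of rank at most $p^b\binom{D+m-b}{m-b}$. On the other hand,

$$\frac{\dim V}{\binom{D+m-b}{m-b}}=\prod_{i=m-b+1}^m\frac{D+i}i>\Big(\frac Dm\Big)^b\ge np^b.$$

So any $n$ such restriction maps have a nonzero common kernel $H$. This proves property 3. ∎

### A.2. Proof of Lemma 2

For $k=1$ and $s\in\{-1,0,1\}$, let $Q_s$ be the point mass at $s/\sqrt{\rho(1-\rho)}$. The mixture has variance one and mean $s\mu$, where $\mu=\sqrt{\rho/(1-\rho)}$.

For $k=2$, define $\mu$ by $2\Phi(\mu)-1=\rho$. Then $\rho\le2\mu\varphi(0)\le\mu$. The function $\psi(x)=\min\{\varphi(x-\mu),\varphi(x+\mu)\}$ has integral $2\Phi(-\mu)=1-\rho$. Give $Q_0$ the density $\psi/(1-\rho)$, and for $s=\pm1$ give $Q_s$ the density $(\varphi(\cdot-s\mu)-\psi)/\rho$. ∎

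### A.3. Proof of Theorem 3.1

*The family of distributions.* Take the objects of Lemmas 1 and 2, and pad each $\mathbf c_U$ with zeros to length $d$. Put

$$\boldsymbol\theta_U=\mu\mathbf c_U,\qquad r=\mu\sqrt{d_0},\qquad\tau_0^2=\frac{r^2}{32\log|V|}.$$

Since $\rho\ge d^{-b/m}$ and $d_0\ge2^{-m}d$, we have $r^2\ge2^{-m}d^{1-kb/m}$. Property 1 then gives

$$\tau_0\ge\tau_*,\qquad\|\boldsymbol\theta_U-\boldsymbol\theta_{U'}\|^2\ge r^2/2\quad(U\ne U').\tag{A.2}$$

We also have $|V|\ge q\ge16$ and $1/q\le2d^{-1/m}$.

Given $U$, generate an observation $\mathbf x$ as follows. Draw $W$, and then draw the coordinates independently:

- $x_j\sim Q_{\mathbf c_U(j)}$ if $j\in W$;
- $x_j\sim Q_0$ if $j\le d_0$ and $j\notin W$;
- $x_j\sim\mathcal N(0,1)$ if $j>d_0$.

By property 2, any $p$ coordinates of $\mathbf x$ are independent. By Lemma 2, the law $\nu_U$ of $\mathbf x-\boldsymbol\theta_U$ belongs to $\mathcal P_k(p)$. Repeating the procedure independently $n$ times gives a sample from (1.1) with parameter $\boldsymbol\theta_U$ and noise law $\nu_U$.

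We bound each minimax quantity from below by drawing $U$ uniformly from $V$, independently of $W_1,\dots,W_n$. Let $H$ be the subspace in property 3, so that $|H|\ge q$. The conditional law of the sample given $U,W_1,\dots,W_n$ depends on $U$ only through the coset $U+H$. Consequently:

> (∗) Given the sample, the sets $W_1,\dots,W_n$ and the coset $U+H$, the polynomial $U$ is uniform on that coset.

*Part (a).* A uniformly random $\mathbb F_2$-linear map $\phi:V\to\mathbb F_2$ vanishes on a given $H$ with probability $1/|H|\le1/q$. By Fubini's theorem we can fix $\phi$ so that it vanishes on $H$ with probability at most $1/q$ over $W_1,\dots,W_n$. Put $\chi(U)=(-1)^{\phi(U)}$. When $\phi$ does not vanish on $H$, (∗) shows that $\chi(U)$ is conditionally a fair sign. Hence every estimator satisfies

$$\mathbb E\big(\widehat T-\chi(U)\big)^2\ge1-1/q.\tag{A.3}$$

Let $\widehat U(\mathbf y)$ index a point $\boldsymbol\theta_U$ nearest to $\mathbf y$, with ties broken in a fixed order. Define

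$$g(\mathbf y)=\chi(\widehat U(\mathbf y)),\qquad f(\boldsymbol\theta)=\mathbb Eg(\boldsymbol\theta+\tau_0\mathbf z).$$

The function $f$ is real analytic and takes values in $[-1,1]$. By (A.2), the Gaussian tail bound and a union bound, each fixed $U$ satisfies

$$\mathbb P\{\widehat U(\boldsymbol\theta_U+\tau_0\mathbf z)\ne U\}\le|V|\exp\Big(-\frac{r^2}{16\tau_0^2}\Big)=\frac1{|V|}\le\frac1q.$$

Thus $|f(\boldsymbol\theta_U)-\chi(U)|\le2/q$. By (A.3) and the triangle inequality in $L^2$,

$$R_n(f,\mathcal P_k(p))\ge\big(\sqrt{1-1/q}-2/q\big)^2\ge1-6/q\ge1-12d^{-1/m}.$$

For the Gaussian bound we use Parseval's identity for Hermite polynomials. If $\tilde g$ is bounded and $h(\boldsymbol\theta)=\mathbb E\tilde g(\boldsymbol\theta+\tau\mathbf z)$, then

$$\operatorname{Var}\tilde g(\boldsymbol\theta+\tau\mathbf z)=\sum_{j\ge1}\frac{\tau^{2j}}{j!}\|D^jh(\boldsymbol\theta)\|_{\rm HS}^2.\tag{A.4}$$

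Applied to $g$ at level $\tau_0$, this gives $\sum_{j\ge1}\tau_0^{2j}\|D^jf(\boldsymbol\theta)\|_{\rm HS}^2/j!\le1$. The derivative bounds follow.

For $\tau<\tau_0$, put $\tilde g(\mathbf y)=\mathbb Eg\big(\mathbf y+\sqrt{\tau_0^2-\tau^2}\,\mathbf z\big)$. Then $\tilde g(\boldsymbol\theta+\tau\mathbf z)$ is unbiased for $f(\boldsymbol\theta)$ at every $\boldsymbol\theta$. By (A.4), its variance is at most $\tau^2/\tau_0^2$. For $\tau\ge\tau_0$, the zero estimator has risk at most $1\le\tau^2/\tau_0^2$.

*Part (b).* Define

$$\|\mathbf v\|_\circ=\max\Big\{\max_{U\in V}\frac{|\langle\mathbf c_U,\mathbf v\rangle|}{\sqrt{d_0}},\ \frac{\|\mathbf v\|}{\sqrt d}\Big\}.$$

Then $\mathbb E\|\mathbf z\|_\circ\le\sqrt{2\log(2|V|)}+1\le3\sqrt{\log|V|}$. For $U\ne U'$,

$$\|\boldsymbol\theta_U-\boldsymbol\theta_{U'}\|_\circ\ge\frac{\mu\langle\mathbf c_U,\mathbf c_U-\mathbf c_{U'}\rangle}{\sqrt{d_0}}\ge\frac r4.$$

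An estimate is therefore at distance less than $r/8$ from at most one $\boldsymbol\theta_U$. By (∗), its error is at least $r/8$ with probability at least $1-1/q$. Finally,

$$\frac r8=\tau_0\sqrt{\frac{\log|V|}2}\ge\frac{\tau_*}5\,\mathbb E\|\mathbf z\|_\circ.$$

*Part (c).* Let $K$ be the convex hull of the points $\pm\boldsymbol\theta_U$. By (A.2) and (∗), every estimator has squared Euclidean error at least $r^2/8$ with probability at least $1/2$. Hence $R_n(\mathrm{id}_K,\mathcal P_k(p))\ge r^2/16$.

For $\boldsymbol\theta\in K$, the projection $\widehat{\boldsymbol\theta}$ of $\boldsymbol\theta+\tau\mathbf z$ onto $K$ satisfies $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le\tau\langle\mathbf z,\widehat{\boldsymbol\theta}-\boldsymbol\theta\rangle$. Taking expectations,

$$G_\tau(\mathrm{id}_K)\le\tau\,\mathbb E\max_U|\langle\mathbf z,\boldsymbol\theta_U\rangle|\le\tau r\sqrt{3\log|V|}\le\frac{r^2\tau}{3\tau_0}.$$

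The ratio of the two risks is at least $3\tau_0/(16\tau)\ge\tau_*/(6\tau)$. ∎

### A.4. Proof of Corollaries 3.1 and 3.2

The function $F(x)=1+\alpha(1-kx)-1/x$ takes the value $\eta_k(\alpha)$ at $x=(k\alpha)^{-1/2}$. Under the assumptions of Corollary 3.1, this point lies in $(1/\alpha,1)$. Choose a rational $b/m\in(1/\alpha,1)$ with $F(b/m)>\eta$. Then choose $\delta>0$ so small that

$$m\delta+m/b<\alpha,\qquad F(b/m)-m\delta>\eta+\delta.$$

Take $p=\lceil n^\delta\rceil$. The first inequality gives (3.1) for large $n$. It also gives $\delta<\alpha/m$, so that $d^{-1/m}=o(n^{-\delta})$. The second inequality gives

$$n\tau_*^2=n^{F(b/m)-m\delta+o(1)}\ge n^{\eta+\delta}.$$

Corollary 3.1 now follows from Theorem 3.1, with $\tau^2=n^{\eta-1}$ in part (a) and $\tau^2=1/n$ in part (c).

For Corollary 3.2, take $(k,b,m)=(1,1,2)$ in the first case and $(2,1,4)$ in the second. In both cases (3.1) holds eventually and $\tau_*\to\infty$. ∎

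### A.5. Proof of Theorem 5.1(a) and (b)

We use the following consequence of the theorem of Lugosi and Mendelson (2019a). There is an absolute constant $C_0$ such that, for $t\ge1$ and $n_0\ge C_0t$, some estimator $\mathbf a$ based on $n_0$ observations satisfies

$$\mathbb P\{\|\mathbf a-\boldsymbol\theta\|^2>C_0(d+t)/n_0\}\le e^{-t}\quad\text{for all }\boldsymbol\theta\text{ and all }\nu\in\mathcal P.\tag{A.5}$$

**Lemma 3.** *Fix $\mathbf a\in\mathbb R^d$ and $\lambda,\tau>0$. Let $\mathbf x_1,\mathbf x_2,\dots$ be i.i.d. with mean $\boldsymbol\theta$, and suppose that $\mathbf M=\mathbb E(\mathbf x_1-\mathbf a)(\mathbf x_1-\mathbf a)^T\preceq\lambda\tau^2\mathbf I_d$. Let $N$ be an independent Poisson variable with mean $\lambda$. For $g\in L^2(\mathcal N(\boldsymbol\theta,\tau^2\mathbf I_d))$, put $h(\mathbf y)=\mathbb Eg(\mathbf y+\tau\mathbf z)$ and*

$$\mathcal Ag=\Big[\prod_{i=1}^N\big(1+\lambda^{-1}\langle\mathbf x_i-\mathbf a,\nabla\rangle\big)h\Big](\mathbf a).$$

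*Then $\mathcal Ag$ has the same mean as $g(\boldsymbol\theta+\tau\mathbf z)$ and no larger variance.*

*Proof.* First take $g_{\mathbf s}(\mathbf y)=\exp(\langle\mathbf s,\mathbf y\rangle-\tau^2\|\mathbf s\|^2/2)$, for which $h(\mathbf y)=e^{\langle\mathbf s,\mathbf y\rangle}$. For i.i.d. integrable variables $Y_i$ independent of $N$, we have $\mathbb E\prod_{i\le N}Y_i=\exp(\lambda(\mathbb EY_1-1))$. Hence

$$\mathbb E\,\mathcal Ag_{\mathbf s}=e^{\langle\mathbf s,\boldsymbol\theta\rangle},\qquad\mathbb E[\mathcal Ag_{\mathbf s}\,\mathcal Ag_{\mathbf s'}]=\exp\big(\langle\mathbf s+\mathbf s',\boldsymbol\theta\rangle+\mathbf s^T\mathbf M\mathbf s'/\lambda\big).$$

Write $\tau\mathbf z=\boldsymbol\zeta+\boldsymbol\zeta'$, where the summands are independent centered Gaussian vectors and $\boldsymbol\zeta$ has covariance $\mathbf M/\lambda$. The variables

$$\mathbb E[g_{\mathbf s}(\boldsymbol\theta+\tau\mathbf z)\mid\boldsymbol\zeta]=\exp\big(\langle\mathbf s,\boldsymbol\theta+\boldsymbol\zeta\rangle-\mathbf s^T\mathbf M\mathbf s/(2\lambda)\big)$$

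have the same means and mixed second moments as the $\mathcal Ag_{\mathbf s}$. Jensen's inequality therefore proves the claim on the linear span of the $g_{\mathbf s}$.

This span is dense in $L^2(\mathcal N(\boldsymbol\theta,\tau^2\mathbf I_d))$. Each derivative of $h$ at $\mathbf a$ is a continuous linear functional of $g$ on that space, because it is an inner product with a polynomial times an exponential. If $g^{(l)}\to g$ with $g^{(l)}$ in the span, then $\mathcal Ag^{(l)}$ converges pointwise to $\mathcal Ag$ and is Cauchy in $L^2$. So the claim passes to the limit. ∎

*Part (a).* Put

$$\xi=\sqrt{(d+t)/n},\qquad n_0=\lceil n\min(\xi,1/4)\rceil,\qquad n_1=n-n_0,\qquad\lambda=n_1-\sqrt{2nt}.$$

If $c$ is small enough, then $n_0\ge C_0t$ and $n-\lambda\le\min(n/2,4n\xi)$. It follows that $n/\lambda\le\min(2,1+8\xi)$.

Compute $\mathbf a$ from the last $n_0$ observations. By (A.5), with probability at least $1-e^{-t}$,

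$$\|\mathbf a-\boldsymbol\theta\|^2\le v:=C_0(\xi+4\xi^2).$$

On this event $\mathbf M\preceq(1+v)\mathbf I_d$. For $C$ large enough,

$$\frac{1+v}\lambda\le\frac{1+8\xi+2v}n\le\frac{(1+C\xi)^2}n=\tau^2.\tag{A.6}$$

The Poisson tail bound $\mathbb P\{N\ge\lambda+x\}\le\exp(-x^2/(2(\lambda+x)))$ gives $\mathbb P\{N>n_1\}\le e^{-t}$.

In the definition of $G_\tau(f)$ we may assume that $\|g\|\le B$. Apply $\mathcal A$ to each component of $g$. If $N\le n_1$, output the projection of $\mathcal Ag$ onto the ball of radius $B$. Otherwise output zero.

For the analysis, extend $\mathbf x_1,\dots,\mathbf x_{n_1}$ to an infinite i.i.d. sequence independent of $\mathbf a$. On the event $\|\mathbf a-\boldsymbol\theta\|^2\le v$, Lemma 3 gives

$$\mathbb E\big[\|\mathcal Ag-f(\boldsymbol\theta)\|^2\,\big|\,\mathbf a\big]\le\mathbb E\|g(\boldsymbol\theta+\tau\mathbf z)-f(\boldsymbol\theta)\|^2.$$

Projection does not increase the loss. The two exceptional events have total probability at most $2e^{-t}$, and the loss on them is at most $4B^2$. Averaging over $N$ removes the randomization without increasing the risk.

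*Part (b).* Apply the same construction to each coordinate separately, with dimension one and with $t+\log d$ in place of $t$. Use scalar pilots $a_j$ and independent Poisson variables $N_j$. With probability at least $1-2e^{-t}$, we have $(a_j-\theta_j)^2\le v$ and $N_j\le n_1$ for all $j$. Let $T=\sum_j\mathcal A_jg_j$. Output $T$ clipped to $[-B,B]$ if all $N_j\le n_1$, and zero otherwise.

Extend the sample as before, and condition on the pilots and the $N_j$. Then $T-f(\boldsymbol\theta)$ depends on finitely many vectors $\boldsymbol\varepsilon_i$ and is affine in each of them separately. For every scalar $A$ and vector $\mathbf w$,

$$\mathbb E(A+\langle\mathbf w,\boldsymbol\varepsilon_i\rangle)^2\le A^2+\|\mathbf w\|^2=\mathbb E(A+\langle\mathbf w,\mathbf z\rangle)^2.$$

Replacing these $\boldsymbol\varepsilon_i$ one at a time by independent standard Gaussian vectors can therefore only increase the second moment of $T-f(\boldsymbol\theta)$.

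After the replacement, the terms $\mathcal A_jg_j$ are independent given the pilots. When all $(a_j-\theta_j)^2\le v$, Lemma 3 and (A.6) show that $\mathcal A_jg_j$ has the mean of $g_j(\theta_j+\tau z_j)$ and no larger variance. Summing means and variances gives

$$\mathbb E\big[(T-f(\boldsymbol\theta))^2\,\big|\,a_1,\dots,a_d\big]\le\mathbb E\big(g(\boldsymbol\theta+\tau\mathbf z)-f(\boldsymbol\theta)\big)^2.$$

The exceptional events are handled as in part (a). ∎

### A.6. Proof of Theorem 5.1(c)

Put $\omega=\mathbb E\|\mathbf z\|_\circ$, and let $T$ be a countable dense subset of the dual unit ball that contains $\mathbf 0$. The majorizing measure theorem (Talagrand, 2014) provides sets $T_s\subset T$ with $|T_0|=1$ and $|T_s|\le2^{2^s}$, and maps $\pi_s:T\to T_s$, such that

$$\sup_{\mathbf w\in T}\sum_{s\ge0}2^{s/2}\|\mathbf w-\pi_s\mathbf w\|\le C\omega.\tag{A.7}$$

Since $\sup_{\mathbf w\in T}\|\mathbf w\|\le\sqrt{\pi/2}\,\omega$, we may take $T_0=\{\mathbf 0\}$.

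Let $s_1$ be the largest integer with $C_02^{s_1+2}\le n$. For each $1\le s\le s_1$ and each increment $\boldsymbol\Delta=\pi_s\mathbf w-\pi_{s-1}\mathbf w$, estimate $\langle\boldsymbol\Delta,\boldsymbol\theta\rangle$ using the scalar case of (A.5) with $t=2^{s+2}$. There are at most $2^{2^{s+1}}$ increments at level $s$. So all these errors are at most $C2^{s/2}\|\boldsymbol\Delta\|/\sqrt n$, except with probability at most

$$\sum_{s\ge1}(2/e^2)^{2^{s+1}}<0.01.$$

Estimate the remainder $\langle\mathbf w-\pi_{s_1}\mathbf w,\boldsymbol\theta\rangle$ using the sample mean $\bar{\mathbf x}$. By (A.7), $\|\mathbf w-\pi_{s_1}\mathbf w\|\le C\omega/\sqrt n$. By Markov's inequality, $\|\bar{\mathbf x}-\boldsymbol\theta\|\le4\sqrt{d/n}$ with probability at least $15/16$.

Adding these estimates and using (A.7), we obtain statistics $\widehat L(\mathbf w)$ such that, with probability at least $0.9$,

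$$\sup_{\mathbf w\in T}|\widehat L(\mathbf w)-\langle\mathbf w,\boldsymbol\theta\rangle|\le\epsilon:=C\omega\big(n^{-1/2}+\sqrt d/n\big).$$

Let $\widehat{\boldsymbol\theta}$ be the first point in a fixed enumeration of $\mathbb Q^d$ with $\sup_{\mathbf w\in T}|\widehat L(\mathbf w)-\langle\mathbf w,\widehat{\boldsymbol\theta}\rangle|\le2\epsilon$, or zero if there is none. On the event above such a point exists, and $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_\circ\le3\epsilon$. ∎
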